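# Can the Neutral ISP Profit from the Non-Neutrality of Her Rival?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lotfi, Sarkar and Kesidis studied a market with a neutral Internet Service Provider (ISP), a non-neutral ISP, a Content Provider (CP) and End-Users (EUs). In every equilibrium they report, the neutral ISP earns less than under net neutrality. These equilibria have deterministic access fees and do not always exist. We ask how far the conclusion extends when fees may be randomized with bounded support. We prove that it holds, for all parameters, in every equilibrium in which the non-neutral ISP never pays the CP. Without this restriction it is false. Under an explicit inequality on transport costs and quality sensitivities, for an interval of free qualities and a small enough quality premium, we construct an equilibrium in which both ISPs gain and every EU loses with probability one. The gains of the neutral and non-neutral ISPs can exceed 13% and 38%. When the transport costs sum to at least five times an EU's value for the premium quality, we find the exact threshold on the free quality. At or below it, the neutral ISP loses in every equilibrium. Above it, for a small enough premium, equilibria exist and she gains in all of them.

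## I. Introduction

In a two-part paper [1], [2], Lotfi, Sarkar and Kesidis ask who benefits when one of two competing ISPs abandons neutrality. The non-neutral ISP (ISP NoN) and the EUs may gain or lose. The neutral ISP (ISP N), however, loses in every Sub-game Perfect Nash Equilibrium (SPNE) that they find. On this basis they advise a regulator who wants to keep neutral ISPs in the market to support them [2, Section V-D].

They also show that for some transport costs there is no SPNE with deterministic access fees. It is natural to expect that ISP N loses there too, once fees are randomized. We prove this under one restriction, and show by construction that the restriction cannot be removed.

### Analytical Results

Throughout, random fees have bounded support, and the rest of the model is that of [1]. We call a negative side-payment, which that model allows, a *subsidy*.

First, we prove that ISP N loses in every equilibrium without subsidies, and in every equilibrium with deterministic fees (Theorem 1). This holds for all parameters.

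Second, we show that randomization and subsidies together can reverse the conclusion. Let $\kappa_{ad}$ and $\kappa_u$ be the sensitivities of the CP and the EUs to quality. Let $\pi_{NoN,B}$ and $\pi_{N,B}$ be the payoffs of the ISPs under net neutrality. Suppose that

$$
\frac{\kappa_{ad}}{\kappa_u}+\frac{\pi_{NoN,B}}{\pi_{N,B}}<1. \tag{1}
$$

Then, for an interval of free qualities and a small enough premium, there is an explicit equilibrium in which both ISPs gain and every EU loses (Theorem 2). The gains can be substantial (Theorem 3).

Third, we show that the reversal is not a matter of equilibrium selection. When the transport costs sum to at least five times the value of the premium quality, we find an exact threshold on the free quality (Theorem 4). Up to it, ISP N loses in every equilibrium. Beyond it, for a small enough premium, she gains in every equilibrium.

### Related Works

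The closest works are [1] and [2], and we use their solution of the last three stages of the game. The introduction of [1] mentions that a negative side-payment might go together with higher fees at both ISPs, but none of the equilibria reported there or in [2] has this property. Competition between neutral and non-neutral ISPs is also studied, in a different model, in [3].

Exclusive content has been analyzed for pay-TV [4] and for net neutrality [5], [6]. It is known that exclusivity can soften competition between distributors; see, e.g., [7]. In our setting there is a single CP, and the surprising beneficiary is the ISP that can make no deal and sometimes loses the content.

Jumps in demand are a classical cause of non-existence in price games [8]. We construct price distributions from indifference conditions, as in [9], [10]. In those models an undercutting firm gains demand discontinuously. The jump that drives our results rewards a firm for *raising* her price.

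### Organization of the Paper

Section II recalls the model and Section III states the results. Section IV interprets them, and Section V discusses their limits. The proofs are in the Appendices.

## II. Model and Benchmark Case

The game of [1] has four stages.

1. The ISPs simultaneously choose access fees $p_N\ge c$ and $p_{NoN}$, where $c$ is the cost per subscriber.
2. ISP NoN announces a side-payment of either sign for the premium quality.
3. The CP chooses qualities $q_N\in\{0,\tilde q_f\}$ and $q_{NoN}\in\{0,\tilde q_f,\tilde q_p\}$, where $0<\tilde q_f<\tilde q_p$.
4. Each EU joins exactly one ISP.

The EUs are uniform on $[0,1]$, with one ISP at each end. An EU at distance $\xi$ from ISP $j$ obtains $v^*+\kappa_uq_j-t_j\xi-p_j$ there. The CP earns $\kappa_{ad}q_j$ per subscriber of ISP $j$, and makes the side-payment if $q_{NoN}=\tilde q_p$. ISP $j$ earns $p_j-c$ per subscriber, and ISP NoN also receives the side-payment. The parameters $t_N,t_{NoN},\kappa_u,\kappa_{ad}$ are positive.

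We measure money in units of $T=t_N+t_{NoN}$ and put

$$
a=\frac{t_N}{T},\qquad u=\frac{\kappa_u\tilde q_f}{T},\qquad d=\frac{\kappa_u(\tilde q_p-\tilde q_f)}{T},\qquad \rho=\frac{\kappa_{ad}}{\kappa_u},
$$

$$
D=(1+\rho)d,\qquad A=a+D,\qquad R=\rho u,\qquad r=\rho(1-u),\qquad \ell=1-u-d .
$$

The margins of the ISPs are $x=(p_{NoN}-c)/T$ and $y=(p_N-c)/T$. We identify their fees with the shifted variables

$$
v=x+\rho d\quad\text{(ISP NoN)},\qquad w=y+A\quad\text{(ISP N)},
$$

and write $s=w-v$. Let $\sigma(v,w)$ and $\Pi(v,w)$ be the share and payoff of ISP NoN. ISP N has share $\mu=1-\sigma$ and payoff $y\mu$. Let $[t]=\min\{1,\max\{0,t\}\}$.

The next lemma restates the solution of Stages 2–4 in this notation.

**Lemma 1** ([1], Theorems 1–4 and Assumption 6). *If $s\le-u$, there is no deal for the premium quality. If $s>-u$, one deal is available. It is shared if $0<s\le\ell$, and exclusive otherwise. ISP NoN makes the deal if and only if she strictly prefers it to no deal. The outcomes are as follows, and the CP earns $\kappa_{ad}\tilde q_f$ in each.*

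| Outcome | $\sigma$ | Side-payment | $\Pi$ |
|---|---|---|---|
| No deal | $[s-d]$ | $0$ | $x\sigma$ |
| Shared, $(q_N,q_{NoN})=(\tilde q_f,\tilde q_p)$ | $s$ | $\rho d\sigma$ | $v\sigma$ |
| Exclusive, $(q_N,q_{NoN})=(0,\tilde q_p)$ | $[s+u]$ | $\rho((u+d)\sigma-u)$ | $(v+R)\sigma-R$ |

An *equilibrium* is a Nash equilibrium of Stage 1 with this continuation, in which $v$ and $w$ are drawn independently from distributions $H$ and $G$ with bounded support. The drawn fees are observed before Stage 2, so this gives an SPNE. We write $v_0\le v_1$ and $w_0\le w_1$ for the extreme points of the supports, $y_i=w_i-A$, and $\pi_{NoN},\pi_N$ for the expected payoffs.

In the benchmark case both ISPs are neutral. By [2, Theorem 4 and Corollary 3], the margins and shares of ISPs NoN and N are then, respectively,

$$
n=\frac{1+a}{3}\qquad\text{and}\qquad m=\frac{2-a}{3}.
$$

Their payoffs are $n^2$ and $m^2$. Note that $n+m=1$, $a+m=2n$ and $n>1/3$.

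**Definition 1.** An equilibrium is a *reversal* if $\pi_N>m^2$, $\pi_{NoN}>n^2$, and with probability one every EU is strictly worse off than in the benchmark case.

The requirement on the EUs holds whenever

$$
y_0>m\qquad\text{and}\qquad v_0>n+D . \tag{2}
$$

Indeed, ISP N then charges more for at most the same quality, and the fee of ISP NoN rises by more than the value $d$ of the premium.

## III. The Sub-Game Perfect Nash Equilibrium with Randomized Fees

We first extend the conclusion of [2].

**Theorem 1.** *For all parameters, $\pi_N<m^2$ in every equilibrium in which*

1. *a subsidy is paid with probability zero, or*
2. *both fees are deterministic.*

*The same inequality holds in every equilibrium of the game in which subsidies are prohibited.*

Next we add a sixth candidate to the strategies (a)–(e) of [2].

**Candidate Strategy (f).** Given $0<b<w_0<w_1$ with $w_0>\max\{r,A\}$, define on $[w_0,w_1]$

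$$
I(w)=\frac{(w-r)^{\rho}}{u}\int_{w_0}^{w}\frac{(t-b)^2}{(t-r)^{1+\rho}}\,dt,
\qquad
L(w)=\frac{(w-w_0)^2}{u(w-A)} .
$$

Put $\theta=w_1-w_0$ and $\lambda=L(w_1)$.

- ISP N draws $w$ from $[w_0,w_1]$ with distribution function $G=I'$, which has an atom at $w_0$.
- ISP NoN chooses $v=b$ with probability $1-\lambda$, and spreads the remaining probability over $[w_0,w_1]$ according to $dL$.

The three numbers $b,w_0,w_1$ must satisfy

$$
I'(w_1)=1,\qquad I(w_1)=w_1-2b, \tag{3}
$$

$$
2w_0=1+A+b+\int_{w_0}^{w_1}(v-u-b)\,dL(v). \tag{4}
$$

**Lemma 2.** *Suppose that (3), (4) and the following conditions hold:*

- (C1) $w_0>\max\{r,\ A,\ b+u/2\}$ *and* $\lambda<1$;
- (C2) $\theta+\sqrt{\lambda R}+R/(w_0+R)<u$;
- (C3) $0<b-A<y_0^2$;
- (C4) $w_1<b+\ell$, $\ w_0-\ell<b^2$, *and* $u(2w_1-\ell-r)<\ell^2$.

*Then (f) is an equilibrium, with $\pi_{NoN}=b^2$ and $\pi_N=y_0^2$.*

To say when (f) occurs, let

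$$
\Gamma(b)=u(2b-r)-b^2 .
$$

As a function of $u$, $\Gamma(n)=\rho u^2+(2n-\rho)u-n^2$ has a unique positive root, which we call $u^*$. Thus $\Gamma(n)>0$ if and only if $u>u^*$.

**Theorem 2.** *Suppose that (1) holds, i.e. $\rho+n^2/m^2<1$. Then there is $\bar u>u^*$ such that, for every $u\in(u^*,\bar u)$ and all sufficiently small $d>0$, the game has an equilibrium of the form (f) that is a reversal.*

**Theorem 3.** *For all sufficiently small $a,\rho>0$:*

1. *there are qualities for which a reversal exists with $\pi_N>1.13\,m^2$ and $\pi_{NoN}>1.38\,n^2$;*
2. *there are qualities with $\tilde q_p=1.1\,\tilde q_f$ for which a reversal exists with $\pi_N>1.07\,m^2$ and $\pi_{NoN}>1.36\,n^2$.*

For large transport costs, $u^*$ is the exact limit of the conclusion of [2].

**Theorem 4.** *Suppose that $t_N+t_{NoN}\ge5\kappa_u\tilde q_p$, i.e. $u+d\le1/5$.*

1. *If $u\le u^*$, then $\pi_N<m^2$ in every equilibrium.*
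2. *If $u>u^*$ and $d\le\Gamma(n)^2/4$, then an equilibrium exists, and every equilibrium is a reversal.*

**Remark 1.** The parameters covered by item 2 include an open set. One point of it is $t_N=0.1$, $t_{NoN}=9.9$, $\kappa_u=1$, $\kappa_{ad}=0.01$, $\tilde q_f=1.99$, $\tilde q_p=1.9905$.

## IV. The Outcome of the Game and Discussions

### A. Why the Neutral ISP Gains

In strategy (f), ISP NoN has two ways of doing business. She can post the ordinary fee $b$ and sell the premium quality to the CP. She can also post a fee so high that she may have no subscribers while the content is available on both networks. In that event she pays the CP, who reaches premium subscribers by withdrawing from ISP N. Against a deterministic fee $w=2b$, the advantage of $v=2b$ over $v=b$ is $\Gamma(b)$.

ISP N defends herself by raising her fee. If she leaves her rival a few subscribers, the deal is shared and she keeps the content. Her share therefore jumps upward, by $u$, as $w$ passes $v$. Her higher fees raise the ordinary fee of ISP NoN, which in turn lets her charge more.

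The same picture explains (1). Against the benchmark fee, with a negligible premium, ISP NoN could instead take the whole market with $v=2n-1+u$. This is profitable when $u>m^2$. Inequality (1) is equivalent to $u^*<m^2$. So it says that, as the content becomes more valuable, the high fee becomes attractive before the price cut does.

### B. Implications for Regulation

In a reversal the neutral ISP needs no support, the CP is unaffected, and the EUs bear the whole loss. A profitable neutral competitor is therefore not evidence that EUs are protected. By Theorem 1, prohibiting payments from ISP NoN to the CP rules out every reversal while leaving paid prioritization legal.

## V. Discussions on Generalization of the Model

We do not claim that (1) is necessary for ISP N to gain outside the range of Theorem 4. Nor do we claim that the gains in Theorem 3 are the largest possible.

The reversal uses the rule of [1] that the CP does not choose the premium quality on an ISP that would then have no subscribers. If she could collect a subsidy without serving anyone, a subsidy would buy nothing and Theorem 1 would apply.

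Bounded supports are needed for the market to be covered with a finite valuation $v^*$. With unbounded prices, even Bertrand competition has equilibria with arbitrarily large profits [11].

## Appendix A: Proof of Theorem 1

In an equilibrium, best responses have probability one, so they are dense in each support. We also use the following facts, which remain true when subsidies are prohibited.

**Lemma 3.**

1. *A deal with $s>0$ has a positive side-payment. If $\ell>0$, every deal with $s\le0$ is subsidized.*
2. *If $v>0$ and $s>0$, the deal is made, except possibly when $x<0$, $\ell<1/2$, and the deal is exclusive with $s+u<1$.*
3. *If $x\ge0$, then $\Pi\ge v[s]$.*
4. *In every equilibrium, $0<\pi_{NoN}\le v_0$.*

*Proof.* 1) Shared deals have positive side-payments. Consider an exclusive deal with $s>0$. If $\ell\ge0$, then $\sigma>1-d$, so the side-payment exceeds $\rho d\ell$. If $\ell<0$, it is positive because $u+d>1$ and $\sigma\ge\min\{u,1\}$. If $s\le0<\ell$, then $(u+d)\sigma\le(u+d)u<u$.

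2) The advantage of the deal is its side-payment plus $x(\sigma-[s-d])$. This is positive if $x\ge0$. If $x<0$, no deal yields at most zero, while a shared deal or one with $\sigma=1$ yields $v\sigma>0$. In the remaining case, if $\ell\ge1/2$, the advantage exceeds $\rho d\ell-\rho d(u+d)\ge0$.

3) This is immediate unless the deal is exclusive with $s>0$ and $\sigma<1$. Then $1-\sigma<d$, so $v\sigma-R(1-\sigma)\ge vs+u(v-\rho d)\ge vs$.

4) By item 3, $x=0$ yields a positive payoff. Moreover, $\Pi\le\max\{v,0\}$. ∎

We now prove Theorem 1. We may assume $\pi_N>0$. Parts 1 and 2 treat equilibria without subsidies. They apply whether or not subsidies are prohibited.

**Part 1: A bound on the share of ISP N.** Choose best responses $w^k=A+y^k\le w_1$ converging to $w_1$, with $w^k=w_1$ if $w_1$ is an atom. Let $\beta=\min\{1,\ w_1/2,\ a+y_1\}$. We claim that

$$
\liminf_k\sigma(v,w^k)\ge\beta\qquad\text{for $H$-almost every }v. \tag{5}
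$$

If $x\le0$, this follows from $\sigma\ge[s-d]\ge\min\{1,a+y\}$.

Now let $v$ be a best response with $x>0$ at which, for $G$-almost every $w$, no subsidy is paid. By Lemma 3, a deal is made whenever $\sigma>0$. Moreover, an unsubsidized exclusive deal stays exclusive and unsubsidized when $s$ increases.

Suppose that $\sigma(v,w)<\min\{v,1\}$ for $G$-almost every $w$, and lower $v$ by $\epsilon<x$. Where $\sigma=0$, the payoff does not fall. Where $\sigma>0$, it rises by at least $(v-\epsilon)[\sigma+\epsilon]-v\sigma$, by Lemma 1 for exclusive deals and Lemma 3(3) for shared ones. After division by $\epsilon$, this quantity is at least $-1$ and tends to $v-\sigma>0$. The event $\sigma>0$ has positive probability, since $\pi_{NoN}>0$. By Fatou's lemma a small cut is profitable, a contradiction.

Hence, with positive $G$-probability, $\sigma(v,w)\ge\min\{v,1\}$ and no subsidy is paid. One such $w$ satisfies $w\le w^k$ for all large $k$, and $\sigma(v,\cdot)$ is nondecreasing on $[w,\infty)$. Thus $\sigma(v,w^k)\ge\min\{v,1\}$. Also $\sigma(v,w^k)\ge[w^k-v]$. Together these give $\sigma(v,w^k)\ge\min\{1,w^k/2\}$, which proves (5).

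By (5) and Fatou's lemma, $\pi_N\le y_1(1-\beta)$. So $\beta<1$, and therefore $\beta>(a+y_1)/2$. We obtain

$$
\pi_N<y_1\Big(1-\frac{a+y_1}{2}\Big). \tag{6}
$$

**Part 2: $y_1\le m$.** Suppose that $y_1>m$. Then $\beta>n$, so the sets $E_k=\{v:\sigma(v,w^k)>n\}$ satisfy $H(E_k)\to1$. Let $\epsilon=\min\{1/3,(y_1-m)/2\}$. For large $k$ we have $y^k-\epsilon>m+\epsilon/2$.

Take $v\in E_k$ with $v>0$ and $\sigma(v,w^k)<1$. We check that lowering $w^k$ by $\epsilon$ lowers $\sigma$ by at least $\epsilon$.

- If the deal at $w^k$ is exclusive, this holds because $\sigma\le[s+u]$ in every outcome.
- If it is shared, then $s>n>\epsilon$, so it stays shared.
- If there is no deal, Lemma 3(2) gives $x<0$, $\ell<1/2$ and $s+u<1$. Then $s-\epsilon>a+d+m>\max\{d,\ell\}$. On $[s-\epsilon,s]$ the available deal is exclusive, and its advantage $x(u+d)+\rho((u+d)(s+u)-u)$ increases with $s$. So there is still no deal.

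Against such $v$, the cut gains at least $\epsilon(y^k-\epsilon-\mu)\ge\epsilon^2/2$, because $\mu<m$. Where $\mu=0$ it loses nothing, and outside $E_k$ it loses at most $y_1$. The event $\mu>0$ has probability at least $\pi_N/y_1$. So the cut is profitable for large $k$, a contradiction.

The right side of (6) increases in $y_1$ on $[0,m]$ and equals $m^2$ at $m$. Hence $\pi_N<m^2$.

**Part 3: Deterministic fees with a subsidy.** Here $s\le0$, $\sigma=s+u\in(0,1)$ and $\Pi>0$. If $s=0$ and $\ell>0$, a small increase in $w$ lifts $\mu$ from $1-u$ to almost $1$, which is profitable.

Otherwise, the exclusive deal survives a small cut by either ISP. The first order conditions give $v+R\le\sigma$ and $y\le\mu$. Then $2\sigma\ge v+R+s+u>a+y$, so $y\le\mu<1-(a+y)/2$. Thus $y<m$ and (6) holds. The theorem follows. ∎

## Appendix B: Proof of Lemma 2

**Part 1: The distributions.** The definition of $I$ and one differentiation give

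$$
u(w-r)G-RI=(w-b)^2,\qquad u(w-r)G'=2(w-b)-u(1-\rho)G. \tag{7}
$$

So $G>0$. Since $w_0>b+u/2$, we have $G'>0$ wherever $G\le1$. Thus $G$ can cross the level $1$ only upward. As $G(w_1)=1$, it is an increasing distribution function. Its mean is $w_1-I(w_1)=2b$. The function $L$ increases from $0$ to $\lambda<1$, so $H$ is also a distribution.

For $v,w\in[w_0,w_1]$ with $s\le0$, (C2) gives $s+u>R/(v+R)$. So the exclusive deal is made, and its payoff is

$$
(v+R)(s+u)-R=vs+u(v-r)+Rs. \tag{8}
$$

**Part 2: ISP NoN.**

*Case $w_0\le v\le w_1$.* By (7) and (8), the payoff is $v(2b-v)+u(v-r)G(v)-RI(v)=b^2$.

*Case $v>w_1$.* We have $u<2(w_0-b)\le w_0$. Hence, for every $w\le w_1$, the expression (8) decreases in $v\ge w_1$. The payoff is the expectation of its positive part, so it is at most $b^2$.

*Case $v\le\max\{0,w_0-\ell\}$.* The payoff is at most $\max\{v,0\}<b^2$.

*Case $v>0$ and $w_1-\ell\le v<w_0$.* All deals are shared, so the payoff is $v(2b-v)\le b^2$. Equality holds at $v=b$, which lies in this range.

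*Case $\max\{0,w_0-\ell\}<v<w_1-\ell$.* Put $\zeta=v+\ell$. Since $\Pi\le v\sigma$, the payoff is at most $v\big(2b-v+u(1-G(\zeta))\big)$. By (7), the Cauchy–Schwarz inequality and (C4),

$$
\frac{(b-v)^2}{v}+uG(\zeta)\ge\frac{(b-v)^2}{v}+\frac{(\zeta-b)^2}{\zeta-r}\ge\frac{\ell^2}{2\zeta-\ell-r}>u .
$$

So the payoff is less than $v(2b-v)+(b-v)^2=b^2$.

**Part 3: ISP N.** Since $b>A>\rho d$, the deal is made whenever $s>0$. A fee $w\le b$ yields at most $b-A<y_0^2$.

Let $b<w\le1+b$. Extend $L$ by $0$ below $w_0$ and by $\lambda$ above $w_1$. Against $v<w$ we have $\mu\le1-s$, with equality if $w\le w_1$. Against $v\ge w$ we have $\mu=1-s-u$ if the deal is made. By (4), these expressions give the expected payoff

$$
Q(w)=y\big(2y_0-y+uL(w)\big)=y_0^2-(w-w_0)^2+uyL(w).
$$

On $[w_0,w_1]$ the true payoff is $Q(w)=y_0^2$. For $w>w_1$ it is at most $Q(w)\le y_0^2$, because $(w-w_0)^2/(w-A)$ is increasing.

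For $w<w_0$, the deal may fail against some $v\in[w_0,w_1]$. This requires $s+u\le R/(w_0+R)$, and hence $w<w_0-\sqrt{\lambda R}$ by (C2). In that event $\mu=1$ exceeds $1-s-u$ by at most $R/(w_0+R)$. The payoff is then at most $Q(w)+\lambda R\le y_0^2$. If no deal fails, it is $Q(w)\le y_0^2$.

Finally, let $w\ge1+b$. For each $v\le w_1$, the bound $y\max\{0,1-s\}$ is nonincreasing in $w$, since $y\ge1>w_1-b$. Its expectation at $w=1+b$ is $Q(1+b)\le y_0^2$. ∎

## Appendix C: Proofs of Theorems 2 and 3

We first reduce (3) and (4) to one equation in $b>u/2$. If $\Gamma(b)\le0$, put $w_0=w_1=2b$. If $\Gamma(b)>0$, put $w_1=2b+\delta$, where $\delta$ is the positive root of

$$
\delta^2+(2b-u+R)\delta=\Gamma(b). \tag{9}
$$

Suppose that, for all $t\in[2b-\delta,w_1]$,

$$
t>\max\{r,A,b+u/2\}\qquad\text{and}\qquad J(t):=\frac{(w_1-r)^\rho(t-b)^2}{u(t-r)^{1+\rho}}\ge\frac12 . \tag{10}
$$

Then a unique $w_0$ in this interval satisfies $\int_{w_0}^{w_1}J=\delta$. This is the second equation in (3), and the first follows from (7) and (9). The numbers $w_0,w_1$ do not depend on $d$. They are continuous in $(b,u)$, including where $\Gamma(b)=0$. Moreover,

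$$
\theta\le2\delta\le\frac{2\Gamma(b)}{2b-u},\qquad 2b-w_0=\int_{w_0}^{w_1}(1-G)>0, \tag{11}
$$

where positivity follows from Part 1 of Appendix B. Equation (4) becomes $\Psi(b)=0$, with

$$
\Psi(b)=3(b-n)-D-2(2b-w_0)-\int_{w_0}^{w_1}(v-u-b)\,dL(v). \tag{12}
$$

### Proof of Theorem 2

**Part 1: The conditions of Lemma 2.** At $u=m^2$, a direct calculation gives $\Gamma(n)=n(1+m)(m^2-n^2-\rho m^2)$. So (1) is equivalent to $u^*<m^2$. It also implies $n<1/2$.

Consider the limit point $(b,u,d)=(n,u^*,0)$. There $w_0=w_1=2n$, $y_0=m$, $\lambda=0$ and $u(2n-r)=n^2$. All the conditions hold strictly at this point:

- (C1) and (10) hold because $u<m^2<4/9<2n$ and $J(2n)=1$.
- (C2) holds because $u-R/(2n+R)=n^2/(2n+R)$.
- (C3) reads $0<1-2n<m^2$.
- The first two inequalities of (C4) read $u<m$ and $u<m^2$. The third reads $u(1+2n)<m(1+n)$, and follows from $u<m^2$ and $m(1+2n)<1+n$.

Hence they hold in a neighborhood of the limit point.

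**Part 2: Expansion.** Let

$$
g=\frac{2n-u^*(1-\rho)}{n^2}>0,\qquad h=\frac{n-u^*}{u^*m}.
$$

As $(b,u,d)$ tends to the limit point, (7) shows that $G'\to g$ uniformly on $[w_0,w_1]$. So $2b-w_0=(g/2+o(1))\theta^2$. The integral in (12) is $(h+o(1))\theta^2$. Therefore

$$
\Psi(b)=3(b-n)-D-(g+h+o(1))\theta^2 .
$$

Since $y_0-m=2(b-n)-(2b-w_0)-D$, a root of $\Psi$ satisfies

$$
b-n=\frac D3+\frac{g+h+o(1)}3\,\theta^2,\qquad y_0-m=-\frac D3+\frac{g+4h+o(1)}6\,\theta^2. \tag{13}
$$

We claim that $g+4h>0$, which also gives $g+h>0$. This is clear if $u^*\le n$. Otherwise $n<u^*<m^2$, which forces $n<2/5$ and $u^*<4n/3$. Then $g>2/(3n)>5/3$ and $4h>-1/m>-5/3$.

Shrink the neighborhood so that both coefficients of $\theta^2$ in (13) exceed a positive constant.

**Part 3: A root.** By (11), $\theta=O(|b-n|+|u-u^*|)$. So we can fix a small $\eta>0$, and then $\bar u>u^*$, such that $\Psi(n+\eta)>0$ for $d=0$ and all $u\in(u^*,\bar u)$.

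Fix such a $u$. At $b=n$ we have $\theta>0$, since $\Gamma(n)>0$. Thus $\Psi(n)<0$ for $d=0$. By continuity, for small $d>0$ there is a root $b\in(n,n+\eta)$.

At these roots, $\theta$ stays away from zero as $d\to0$. Otherwise (13) would give $b\to n$ along a sequence with $\theta\to0$, whereas $\theta>0$ at $b=n$. Hence, for small $d$, (13) gives $b>n+D$ and $y_0>m$. Lemma 2 and (2) complete the proof. ∎

### Proof of Theorem 3

Write $d=\chi u$, so that $\tilde q_p=(1+\chi)\tilde q_f$. Scale the unknowns as $u=\hat ub$, $w_0=\hat w_0b$ and $w_1=\hat w_1b$. We fix $\hat w_1$ and solve for $(\hat u,\hat w_0,b)$.

Let $\Phi(t)=t^2/2-2t+\ln t$ and $\alpha=\chi\hat u$. At $a=\rho=0$, equations (3) and (4) read

$$
\hat u=\frac{(\hat w_1-1)^2}{\hat w_1},\qquad \Phi(\hat w_1)-\Phi(\hat w_0)=(\hat w_1-2)\hat u,\qquad b\,(2\hat w_0-1-\alpha-M)=1,
$$

where integration by parts gives

$$
M=(\hat w_1-\hat u-1)\lambda-\frac{(\hat w_0-\alpha)^2}{\hat u}\left(\Phi\Big(\frac{\hat w_1-\alpha}{\hat w_0-\alpha}\Big)+\frac32\right),\qquad \lambda=\frac{(\hat w_1-\hat w_0)^2}{\hat u(\hat w_1-\alpha)} .
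$$

Since $\Phi$ is increasing, the equations can be solved in turn. The following values have errors below $2\times10^{-4}$.

| $\chi$ | $\hat w_1$ | $\hat u$ | $\hat w_0$ | $\lambda$ | $M$ | $b$ | $u$ | $w_0$ | $w_1$ | $y_0$ |
|---|---|---|---|---|---|---|---|---|---|---|
| 0 | 2.45 | 0.8582 | 1.8094 | 0.1952 | 0.0708 | 0.3925 | 0.3368 | 0.7101 | 0.9615 | 0.7101 |
| 0.1 | 2.40 | 0.8167 | 1.8560 | 0.1563 | 0.0610 | 0.3892 | 0.3178 | 0.7224 | 0.9341 | 0.6906 |

Here $r=R=0$, $A=d$, $n=1/3$ and $m=2/3$. Conditions (C1)–(C4) and (2) hold strictly in both rows. In particular, $u(2w_1-\ell)<0.43<\ell^2$ in the first row, and $u(2w_1-\ell)<0.40<\ell^2$ in the second. The ratios $y_0^2/m^2$ and $b^2/n^2$ exceed $1.13$ and $1.38$ in the first row, and $1.07$ and $1.36$ in the second.

The general equations are smooth in all variables near these two points. At both, the Jacobian in $(\hat u,\hat w_0,b)$ is triangular with nonzero diagonal. By the implicit function theorem, the solutions and all the strict inequalities persist for small $a,\rho>0$. We take $\chi>0$ small in the first row and keep $\chi=0.1$ in the second. Lemma 2 then applies. ∎

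## Appendix D: Proof of Theorem 4

Throughout, $u+d\le1/5$, so $\ell\ge4/5$. By Lemma 3, the deal is made whenever $v>0$ and $s>0$. For $v>0$, we thus have $\mu\le\max\{0,1-s\}$, and $\mu\ge1-u>4/5$ if $s\le0$. Let $b_c=(1+A)/3=n+D/3$. Note that $\Gamma$ is strictly decreasing on $[u,\infty)$.

**Lemma 4.** *Consider an equilibrium with $w_0\le v_1$, and suppose that $r<v_1$ or $\rho\le1$. Let $2b$ be the mean of $w$. Then*

$$
v_0=b,\qquad \pi_{NoN}=b^2,\qquad \Gamma(b_c)\ge0,\qquad w_1\le1,\qquad 2b_c\le\frac{1+A+b}{2}\le w_0\le\frac45 .
$$

*Proof.* Since $v_1\ge A$, a small positive margin gives ISP N a positive payoff. So $\pi_N>0$ and $w_0>A$.

**Part 1: Upper bounds.** Suppose that a best response $w>v_1$ has $y>1-w+v_1$. A small cut $\epsilon$ then gains at least $\epsilon(y-\epsilon-\mu)>0$ wherever $\mu>0$, a contradiction. So

$$
w_1\le\max\{v_1,\ (1+A+v_1)/2\}. \tag{14}
$$

We claim that

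$$
v_1\le(1+A)/2\qquad\text{or}\qquad\Gamma(v_1/2)\ge0 . \tag{15}
$$

Suppose not, and take a best response $v$ close to $v_1$. Then $\Gamma(v/2)<0$, and (14) gives $s<\min\{1/2,v/2\}$ for all $w\le w_1$. Also $v/2>\rho d$, because $\rho d<A/2$ if $\rho\le1$, and $\rho d\le r/4<v_1/4$ otherwise. So the fee $v/2$ earns at least $(v/2)[s+v/2]$.

For $s>0$, this exceeds $vs$. For $s\le0$ with a deal, it also exceeds $\Pi$: by (8), $\Pi\le uv<v/2$ and $\Pi\le u(v-r)+vs/2<(v/2)(s+v/2)$. Without a deal, $\Pi=0$. So the deviation is profitable, which proves (15).

The second alternative in (15) implies $v_1\le4u\le4/5$. Under either alternative,

$$
A<w_0\le v_1<1\qquad\text{and}\qquad y_0<4/5 .
$$

It follows that $\rho\le5/4$, so $R\le1/4$ and $\rho d\le1/4$.

**Part 2: $v_0\ge w_0/2$.** Let $w^\circ=v_0+\ell$. We have $v_1<w^\circ$. This is clear if $v_1\le4/5$. Otherwise $v_1\le(1+A)/2$ and $A>3/5$. The fee $A/2>\rho d$ then shows that $v_0\ge\pi_{NoN}\ge A^2/4$, and $(1+A)/2<A^2/4+4/5$.

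Let $\bar v$ be the mean of $v$. For $w\le v_0+1$, the payoff of ISP N is at most $P(w)=(w-A)(1-w+\bar v)$, with equality on $(v_1,w^\circ]$. If $w^\circ$ were in the support of $G$, we would have $\pi_N=P(w^\circ)$ and $P'(w^\circ)\ge0$. By strict concavity, all fees near $w_0<w^\circ$ would earn less than $\pi_N$. So $w^\circ$ is not in the support.

Suppose that $v_0<w_0/2$. For $v$ near $v_0$ and $w$ in the support, we then have $s>v$, $v<1/2$ and $s\ne\ell$. So $\Pi(\cdot,w)$ is continuous there, and its slope is $s-v$, $s+u-v-R$, or $1$. Each is positive; the second exceeds $4/5-1/2-1/4$. No fee near $v_0$ is then a best response, a contradiction.

**Part 3: Lower bounds for ISP N.** Take a best response $w$ close to $w_0$ and raise it by $t\in(0,1/5]$. Since $w_0-v_0<1/2$, we have $w+t<v_0+\ell$.

- Against $v<w$, the gain is $t(1+A+v-2w-t)$.
- Against $v\ge w$, the new share is at least $\min\{1-u,1-t\}$. It is also at least $1-\max\{0,s+u+t\}$.

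If the gain is positive against every $v\in[w,v_1]$, optimality of $w$ requires

$$
2w+t\ge1+A+v_0 . \tag{16}
$$

We use this three times.

*First, let $t=y/4$.* Against $v\ge w$, the new payoff exceeds $(5y/4)(4/5)=y$. So (16) holds, and with Part 2 it gives $w_0\ge(4+5A)/7>(1+A)/2$. By (15), $\Gamma(v_1/2)\ge0$ and $v_1\le4/5$.

We can now locate the pairs $w_0\le w\le v\le v_1$ at which no deal is made. Since $v/2\ge2/7>u$, we have $\Gamma(v/2)\ge0$, i.e. $R(1-u)\le uv-v^2/4$. The absence of a deal therefore implies

$$
s+u\le\frac Rv\le\frac54\Big(u-\frac v4\Big),\qquad\text{and so}\qquad w\le\frac{11}{16}v+\frac1{20}\le\frac35 .
$$

As $w\ge4/7$, this forces $v>3/4$, and hence $s+u<1/64$.

*Second, suppose that $w_0\le3/5$, and let $t=1/20$ and $w<0.61$.* Against $v\ge w$ with a deal, the gain is at least $t(\mu-y-t)>0$. Without a deal, the new payoff is at least $(y+t)(1-1/64-t)>y$. So (16) holds. But $2w+t<1.27<9/7\le1+v_0$, a contradiction. Hence $w_0>3/5$, and all the pairs above have a deal.

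*Third, let $t$ be small.* Against $v\ge w$, the gain is at least $t(\mu-y-t)>0$, since $y<4/5$. Thus (16) gives $2w_0\ge1+A+v_0$.

**Part 4: Conclusion.** Combining this with Part 2 gives $v_0\ge b_c$ and $2b_c\le w_0\le v_1\le4/5$. So $\Gamma(b_c)\ge0$ and $A\le1/5$. By (14), $w_1\le1<v_0+\ell$. Also $v_0<2w_0-1<w_0$. Near $v_0$, the payoff of ISP NoN is therefore $v(2b-v)$. Hence $v_0=b$ and $\pi_{NoN}=b^2$. ∎

### Proof of Item 1

Suppose that $\pi_N\ge m^2$. By Theorem 1, a subsidy is paid with positive probability. A subsidized deal that is made has $s\le0$ and $0<\Pi\le u(v-r)$. So $w_0\le v_1$ and $r<v_1$. Lemma 4 gives $\Gamma(n)>\Gamma(b_c)\ge0$, i.e. $u>u^*$. ∎

### Proof of Item 2

Let $\gamma=\Gamma(n)>0$ and $\gamma_c=\Gamma(b_c)$. For every $b\ge1/3$,

$$
\Gamma(b)+\tfrac45R\le2ub-b^2\le\tfrac1{45}. \tag{17}
$$

Taking $b=n$ gives $u>n/2>1/6$, $\gamma\le1/45$, $R\le1/36$ and $\rho\le1/6$. Hence $D\le\gamma^2/2$. Since $|\Gamma'|\le1$ on $[n,b_c]$, we get $\gamma_c\ge\gamma-D/3>0.99\gamma$. In particular, $b_c<2u$ and $A<1/5$.

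**Part 1: Existence.** Let $b\in[b_c,2u]$ with $\Gamma(b)>0$, and use the construction of Appendix C. By (9) and (17), $\delta\le15\Gamma(b)/7\le1/21$. For $t\in[2b-\delta,w_1]$ we have $t-b\ge2/7$ and $(t-b)/t\ge6/13$. So $J(t)\ge(t-b)^2/(ut)>1/2$, and (10) holds. Using $A\le3b-1$, we obtain

$$
\theta\le\tfrac{30}{7}\Gamma(b)\le\tfrac2{21},\qquad w_0\ge b+\tfrac27,\qquad y_0>0.55,\qquad w_1<0.85 .
$$

These bounds give (C1) and (C4). Condition (C3) follows from $b>A$ and $y_0^2\ge(b-A+2/7)^2\ge\frac87(b-A)$. For (C2), note that $\sqrt{\lambda R}=\theta\sqrt{\rho/y_1}\le0.6\,\theta$. Hence

$$
\theta+\sqrt{\lambda R}+\frac{R}{w_0+R}\le1.6\,\theta+2R\le7\Big(\Gamma(b)+\frac45R\Big)\le\frac7{45}<u .
$$

Since $w_0>b+u$, (11) and (12) give $\Psi(b_c)<0$. At any $b\in(b_c,2u]$ with $\Gamma(b)\le0$, including $b=2u$, we have $\Psi(b)=3(b-b_c)>0$. So $\Psi$ has a root with $\Gamma(b)>0$. By Lemma 2, it yields an equilibrium.

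**Part 2: Every equilibrium has $w_0\le v_1$.** Suppose that $v_1<w_0$, so that no subsidy is paid. Since $A<1/5$ and $v_0>0$, we have $\pi_N>0$. Part 2 of Appendix A gives $y_1\le m$. As $D\le\gamma\le2u-n$, it follows that $w_1\le2n+D\le4u\le\ell$.

So $0<s<\ell$ on the supports, and near them both payoffs are strictly concave quadratics in the ISP's own fee. Both fees are therefore deterministic, and the first order conditions give $v=b_c$ and $w=2b_c$. But then the fee $v=2b_c$ earns $b_c^2+\gamma_c>b_c^2$, a contradiction.

**Part 3: Every equilibrium is a reversal.** By Part 2, Lemma 4 applies. Let $b$ be as in that lemma and put $\eta=b-b_c$. The variable $w-2b_c$ is nonnegative and has mean $2\eta$.

Let $e=\gamma_c/2$, and consider the fee $v=2b_c+e$. It satisfies $\max\{b,r\}<v<1$, since $b\le2w_0-1\le3/5$. We have $-e\le s\le\ell$, and by Markov's inequality $s>0$ has probability at most $2\eta/e$. For $s\le0$, the payoff is at least the expression (8). So this fee earns at least

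$$
b^2-(v-b)^2+u(v-r)-\frac{2u\eta}{e}-Re\ \ge\ b^2+\gamma_c-e-\frac{2u\eta}{e}.
$$

Here we used $R\le u$ and $(v-b)^2\le(b_c+e)^2\le b_c^2+e$. Since $\pi_{NoN}=b^2$, we conclude that

$$
\eta\ge\frac{\gamma_c^2}{8u}>\frac{\gamma^2}{2}\ge D .
$$

Therefore $v_0=b>n+D$, and $\pi_{NoN}>n^2$. By Lemma 4, $y_0\ge(1-A+b)/2>m$. So (2) holds.

Finally, suppose that ISP N posts the benchmark margin $y=m$. Against $v\ge w$, her share exceeds $4/5>m$. Against $v\in[b,w)$, the deal is shared and her share is at least $1-A-m+b>m$. Hence $\pi_N>m^2$, and the equilibrium is a reversal. ∎
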